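# The Optimal Efficiency Index of Multipoint Methods for Nonlinear Equations at Every Cost of the Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider deterministic multipoint methods for a simple zero of a real analytic function. Suppose that a value of $f$ costs $1$, a value of $f'$ costs $\theta>0$, and arithmetic is free. We prove that the supremum of the efficiency index is $\max_{d\ge0}\Lambda_d^{1/(2+d\theta)}$, where $\Lambda_0,\Lambda_1,\ldots=4,\ 7,\ 7+2\sqrt6,\ 9+\sqrt{89},\ 14+6\sqrt5,\ldots$ is an explicit sequence. The upper bound allows arbitrary rules and arbitrary real evaluation points. The supremum is approached by compositions in which the derivative is sampled at corrected Gauss or Radau nodes. In particular, derivatives raise the index above $2$ exactly when $\theta<\log_2(7/4)$.

**Keywords:** nonlinear equations; multipoint methods; efficiency index; maximal order; Birkhoff interpolation

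## 1. Introduction

Iterative methods for a simple zero $\alpha$ of the scalar equation

$$f(x)=0 \tag{1}$$

are compared by the order they deliver per unit of work [1,2]. Suppose that a method of order $p$ uses $n_0$ values of $f$ and $n_1$ values of $f'$, and that a derivative costs $\theta$ function values. Its efficiency index is then $p^{1/(n_0+\theta n_1)}$.

Kung and Traub [3] obtained order $2^{n-1}$ from $n$ evaluations, at most one of which is a derivative, and conjectured that this order is maximal. Woźniakowski [4] and Wasilkowski [5] settled special cases. Colbrook [6] recently proved the conjecture, so the best index for $\theta=1$ is $2$.

Jarratt [7] obtained order four from one function value and two derivatives. Brent [8,9] extended this to order $2k$ from one function value and $k$ derivatives, with cheap derivatives in mind; see also Meersman [10].

Castro Marín [11] proved a sharper bound than that of Kung and Traub when $f$ is evaluated at every point where $f'$ is.

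Deep and Argyros [12] extended Homeier's method [13] to a sixth-order composition that uses

$$f(x_k),\qquad f'(x_k),\qquad f'(y_k),\qquad f(z_k). \tag{2}$$

Here $f'(y_k)$ has no accompanying function value, and it serves twice: to locate $z_k$, and to estimate the slope there.

This double use suggests asking how much can be gained when every derivative value serves all later steps. We answer the question for every $\theta$. Put

$$\Lambda_0=4,\qquad \Lambda_1=7,\qquad \Lambda_2=(1+\sqrt6)^2,$$

and, for $d\ge3$ and $N=d+1$,

$$\Lambda_d=\begin{cases}\frac14\left(N+1+\sqrt{(N-1)^2+4}\right)^2,& d\text{ even},\\[2pt] \frac12\left(N^2+2+\sqrt{(N^2+2)^2+8N}\right),& d\text{ odd}.\end{cases} \tag{3}$$

We show that $\Lambda_d$ is the best long-run factor by which two function values and $d$ derivative values can multiply the order. We also show that no intermediate proportion does better than geometric interpolation between these numbers.

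Section 2 gives the definitions. Section 3 develops the methods and proves their order. Section 4 reduces an arbitrary method to a system of recurrences. Section 5 bounds their growth and proves the main theorem. Section 6 gives numerical values, and Section 7 concludes.

## 2. Preliminaries

**Definition 1.** A *method of type $(n_0,n_1)$*, with $n_0\ge1$, starts from a real number $x$. It makes at most $n_0$ evaluations of $f$ and at most $n_1$ evaluations of $f'$ at real points, called *nodes*, and returns a real number $T_f(x)$. Each node, the kind of evaluation made there, and the output are arbitrary functions of $x$ and the earlier answers.

**Definition 2.** A method has *order at least $p$* if $T_f(x)-\alpha=O(|x-\alpha|^p)$ as $x\to\alpha$ for every real analytic $f$ with a simple zero $\alpha$. The constant may depend on $f$. We denote by $E(\theta)$ the supremum of $p^{1/(n_0+\theta n_1)}$ over all methods.

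**Lemma 1.** *Let $\pi$ be a real monic polynomial of degree $q$. At most $q$ of the moments $\int_0^1\pi(s)s^J\,ds$, $J=0,1,\ldots$, vanish. Any $q$ of these moments are affine coordinates on the set of such $\pi$. If $q$ moments vanish, then $\pi$ has $q$ simple zeros in $(0,1)$.*

**Proof.** The moment equals $R(J)/\prod_{i=0}^q(J+i+1)$, where $\deg R\le q$. By partial fractions, $R$ vanishes identically only for the zero polynomial. This gives the first claim. Applied to polynomials of degree less than $q$, it gives the second.

Suppose $\pi$ has fewer than $q$ sign changes in $(0,1)$. By Descartes' rule, some combination of the $q$ powers changes sign at exactly the same points. That combination cannot be orthogonal to $\pi$. □

We shall use the symmetric matrices

$$A_N=\begin{pmatrix}N&1\\1&1\end{pmatrix},\qquad C_N=A_N^2-\begin{pmatrix}0&0\\0&1\end{pmatrix},$$

and the spectral norm $\nu_N=\|A_N\|=\frac12\big(N+1+\sqrt{(N-1)^2+4}\big)$. Formula (3) says that $\Lambda_{N-1}=\nu_N^2$ for odd $N\ge5$, and $\Lambda_{N-1}=\|C_N\|$ for even $N\ge4$.

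**Definition 3.** A *plain state* is a pair $(a,S)$ with $0<a\le S$. For a plain state we put $u=S$ and $\xi=a$. A *guarded state* is a triple $(a,S,u)$ with $0<a/2\le u\le S\le a$. For a guarded state we put $\xi=u$. The *moves* are the maps in Table 1, where $A=S+(2k+1-M)a$.

**Table 1.** Moves. Pairs are plain states and triples are guarded states.

| Move | $k$ | Applied to | Result |
|---|---|---|---|
| $F$ | $0$ | any state | $(a+u,\ a+S)$ |
| $R_1$ | $1$ | any state | $(S+2a,\ S+2a+u)$ |
| $R_k$ | $\ge2$ | any state | $(S+(2k-1)a+\xi,\ 2S+2ka)$ |
| $G_1$ | $1$ | any state | $(S+2a+\xi,\ S+2a,\ S+2a-\xi)$ |
| $G_k$ | $\ge2$ | any state | $(S+2ka+\xi,\ S+(k+1)a,\ S+ka)$ |
| $H$ | $1$ | any state | both entries $S+2a+\min\{u/3,a/2\}$ |
| $U_k$ | $\ge3$ | guarded | $(S+u+(2k-2)a,\ 3S+(3k-2)a)$ |
| $L_{k,M}$ | $\ge M\ge2$ | plain | $(A,\ \frac{M+1}2(A+S-a)+a)$ |
| $L_{k,M}$ | $\ge M\ge3$ | guarded | $(A,\ \frac{M+1}2A+\frac{a+S}2)$ |

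Each result satisfies the inequalities of Definition 3. A move represents one function value and $k$ derivative values. Informally, $a$ is the order to which the zero is known, and $u$ and $S$ are the orders to which the slope and the higher Taylor coefficients are known.

For plain states write $D=S-a$. Substitution shows that $R_k$ acts on $(a,D)$ by $A_{2k+1}$, and that $G_k$ followed by $R_{k+1}$ acts by $C_{2k+2}$. Put $\lambda=1+\sqrt6$. On guarded states, $G_1$ multiplies $2a+S+(\lambda-3)u$ by $\lambda$.

## 3. Development of the Methods

The methods start with $f(x)$ and $f'(x)$. They then repeat one of the following cycles:

- $FF$ for $d=0$;
- $R_1F$ for $d=1$;
- $G_1G_1$ for $d=2$;
- $G_kR_{k+1}$ for $d=2k+1\ge3$;
- $R_kR_k$ for $d=2k\ge4$.

Within a stage, the remaining nodes are corrected after each evaluation. This device is due to Brent [8]. Here each stage also uses all the data of the earlier stages.

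**Theorem 1.** *For each $d\ge0$ there is $c_d>0$ such that, for every $n\ge1$, some method of type $(2n+1,dn+1)$ has order at least $c_d\Lambda_d^n$.*

**Proof.** Put $h=|f(x)|\asymp|x-\alpha|$, and fix a degree bound exceeding twice the number of evaluations. At any time, let $P$ be the polynomial of least coefficient norm that matches the data. Let $\hat\alpha$ be its zero nearest to $x$.

The Hermite interpolant of $f,f'$ at the nodes and at $\alpha$ has bounded coefficients, and hence so has $P$. Their difference $G$ is a *residual*: a polynomial with bounded coefficients that is annihilated by all evaluations made so far. Moreover, $\hat\alpha-\alpha=O(|G(\alpha)|)$.

Several nodes will be placed at distance $h^r$ from an approximation whose error is $O(h^r)$. In each such case we first decrease $r$ slightly, so that the error is $o(h^r)$. The total loss of order is arbitrarily small, and we suppress it.

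*Induction hypothesis.* Before each stage, all residuals satisfy $G(\alpha)=O(h^a)$. There is also $\sigma<a$ with the following property. For every center $c$ with $c-\alpha=o(h^\sigma)$, the Taylor coefficients $c_j$ of $G$ at $c$ satisfy

$$c_j+\sum_{i<j}\gamma_{ji}c_i=O(h^{v_j}),\qquad \gamma_{ji}=O(h^{-(j-i)\sigma}),\qquad j\ge1. \tag{4}$$

The $\gamma_{ji}$ are computed from $c$ and the nodes. For some integer $q_0\ge0$, we have $v_j=S$ for $j>q_0$ and $v_j=v_1\le S$ for $j\le q_0$.

Initially, division by the known double factor gives (4) with $a=S=2$, $\sigma=1$ and $q_0=0$.

*A stage.* Take $c=\hat\alpha$, use the variable $s=(\,\cdot-c)/h^a$, and evaluate $f$ at $s=1$. By (4),

$$G=\sum_jY_je_j,\qquad e_j=s^j+o(1),\qquad Y_j=O(h^{w_j}),\qquad w_j=v_j+ja\quad(j\ge1),$$

where the polynomials $e_j$ are known. Eliminating $Y_0,\ldots,Y_{r-1}$ gives the following rule.

$(*)$ If $r$ bounded functionals are unisolvent in the limit on polynomials of degree less than $r$, then every bounded functional of $G$ is a bounded combination of them, up to $O(h^{w_r})$.

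In particular, after $l-1$ derivative values at nodes with distinct limits, the error of $\hat\alpha$ in the variable $s$ is $O(h^{w_l-a})$. Stage $F$ stops at $l=1$, with order $v_1+a$.

For derivative nodes $y_1,\ldots,y_k$ and $j>k$, let $P_j$ be $e_j$ minus the combination of $e_0,\ldots,e_k$ that makes $P_j(1)=P_j'(y_i)=0$. After the stage, $G=\sum_{j>k}Y_jP_j$.

*Stage $G_k$.* At step $l=1,\ldots,k$, solve

$$P_j(\hat\alpha)=0,\qquad k<j\le 2k+1-l,$$

for $y_l,\ldots,y_k$ near the Gauss nodes of $[0,1]$. Then evaluate $f'$ at $y_l$.

In the limit, these equations are triangular combinations of $\int_0^1\pi s^i\,ds=0$, where $\pi=\prod(s-y_r)$. By Gaussian quadrature, the derivative of this moment with respect to $y_r$ is $-W_r\pi'(y_r)y_r^i$, with a weight $W_r>0$. The Jacobian is thus a nonsingular scaled Vandermonde matrix, and the implicit function theorem applies.

After step $l$, the nodes and $\hat\alpha$ move by $O(h^{w_l-a})$. Hence $P_{2k+1-l}(\alpha)=O(h^{w_l-a})$. If $q_0\le k$, the new order is at least

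$$\min\Big\{w_{2k+1},\ \min_{1\le l\le k}(w_{2k+1-l}+w_l-a)\Big\}=S+2ka+\min\{a,v_1\}.$$

*Stage $R_k$.* Tie $y_k$ to $\hat\alpha$. At step $l<k$, solve the equations with $k<j\le2k-l$ for $y_l,\ldots,y_{k-1}$, near the free nodes of the Radau rule with fixed node $0$. Make the last evaluation at distance $h^b$ from $\hat\alpha$ in the original variable, where $b=w_k$.

If $q_0<k$, the same argument gives order $S+(2k-1)a+\min\{a,v_1\}$ for $k\ge2$, and order $S+2a$ for $k=1$.

*Restoring (4).* Suppose there are $q$ derivative nodes with limits in $(0,1)$, and let $\pi$ be their limiting node polynomial. Apply $(*)$ to $c_j$, using these $q$ evaluations, the function value, and $c_1,\ldots,c_{j-1}$. This gives $v_j'=w_{q+j}-ja$ with $\sigma'=a$. If $\int_0^1\pi s^{j-1}ds\neq0$, we may add $c_0$ and obtain $v_j'=w_{q+j+1}-ja$.

By Lemma 1, stage $F$ gives $v_j'=S+a$. Stage $G_k$ gives $v_j'=S+ka$ for $j\le k$, and $v_j'=S+(k+1)a$ for $j>k$.

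For $R_k$, apply $(*)$ again at the scale $h^b$, using the last derivative and $c_0,\ldots,c_{j-1}$. This replaces $v_j'$ by $v_{j+1}'+b$, and $\sigma'$ by $b=S+ka$. The result is $2S+(2k-1)a$ for $j<k$, and $2S+2ka$ for $j\ge k$. Both values are at least the new order, so $\min\{a,v_1\}=a$ at the next stage.

For $d=2$ we modify $G_1$ by adding $h^\xi$ to its node in the variable $s$, where $\xi=\min\{a,v_1\}$. Then $|P_2(\alpha)|\asymp h^\xi$, and the order is still $S+2a+\xi$. At the new center, and in the variable $s$,

$$G'-(P_2'/P_2)G=O(h^{w_3-\xi}).$$

Thus $v_1'=S+2a-\xi$, with $\sigma'=a+\xi$.

In each of the five cycles the conditions on $q_0$ hold, and $\sigma'$ is less than the new order. The orders therefore follow Table 1. Starting from $a=S$, the cycles $FF$ and $R_1F$ multiply the state by $4$ and $7$. The other growth factors were identified in Section 2. □

## 4. Reduction of an Arbitrary Method

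We now show that no method can outperform the moves.

**Theorem 2.** *Let a method of type $(n_0,n_1)$ have order at least $p$. Then there is a sequence of at most $n_0+1$ moves, with $\sum k\le n_1$, that leads from $(1,1)$ to a state with $p\le2(n_0+n_1+2)\,a$.*

The proof occupies this section. Add an evaluation of $f$ at the starting point, and count the output as a final function node. This gives nodes $x_1,\ldots,x_n$ with $n\le n_0+n_1+2$. Rules that are undefined for some data are extended arbitrarily.

### 4.1. Choice of the function

We work in a nontrivial ultrapower of $\mathbb R$, to which the method extends by transfer. Let $v$ be its natural valuation, so that $v(x)\ge v(y)$ means that $x/y$ is finite. The value group is an ordered real vector space. Fix an infinitesimal $h>0$ and put $v(h)=1$. In this section, $O(h^r)$ denotes a quantity of valuation at least $r$.

Let $f_0$ and $\omega$ be real polynomials. Suppose $f_0$ has a simple zero $\alpha_0$ and $\omega(\alpha_0)\ne0$. Start the method at $x_1=\alpha_0+h$. Let $\mathcal L_t$ consist of the polynomials $\omega Q$ annihilated by the first $t$ evaluations. Here $Q$ has finite coefficients, and its degree is below a large bound depending only on $n_0+n_1$.

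**Lemma 2.** *For each $t\ge2$, let $\mathcal P_t$ be a finite set that contains $x_t$ and is determined by the first $t$ nodes and their kinds. Then there is $f=f_0+\omega Q$, with the coefficients of $Q$ below any prescribed positive real bound, whose zero $\alpha$ satisfies $v(x_1-\alpha)=1$ and*

$$v(y-\alpha)\le v(G(\alpha))\qquad(y\in\mathcal P_t,\ G\in\mathcal L_{t-1}). \tag{5}$$

**Proof.** Answer the first evaluation from $f_0$. Suppose that $t-1$ answers have been given, and that the current function $f$ has zero $\alpha$. Gaussian elimination shows that $\mathcal L_{t-1}$ is finitely generated over the finite numbers. So some $G\in\mathcal L_{t-1}$ minimizes $\rho=v(G(\alpha))$.

For small real $c$, the function $f+cG$ gives the same answers. Its zero differs from $\alpha$ by $O(h^\rho)$, and distinct values of $c$ give zeros whose difference has valuation exactly $\rho$.

For all but finitely many $c$, the new zero therefore satisfies $v(y-\alpha)\le\rho$ for every $y\in\{x_1\}\cup\mathcal P_2\cup\dots\cup\mathcal P_t$. The valuations at earlier points are unchanged. Since $\rho$ never decreases, the later changes preserve (5). □

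It suffices to prove $v(x_n-\alpha)\le B$, where $B$ is the largest bound allowed in Theorem 2. To see this, we use the diagonal construction of [6,14].

Let $p>B$. By transfer there are a real polynomial and a real starting point, arbitrarily near its zero, for which $|x_n-\alpha|/|x_1-\alpha|^p$ is arbitrarily large. No node equals $\alpha$. Repeat with this polynomial as $f_0$, taking $\omega$ to vanish doubly at all nodes used so far.

If the corrections decrease fast enough, the limit is entire and has a simple zero. It reproduces every earlier run and retains at least half of each error ratio. So the order $p$ fails for this one function.

### 4.2. Layers and frames

The *scale* of a node $y$ is $v(y-\alpha)$. Let $1\le a<a'$ be consecutive scales of function nodes.

- The *layer* at $a$ consists of the nodes with scale in $[a,a')$.
- Its *shell* consists of the nodes with scale exactly $a$. Let $q$ be the number of derivative nodes in the shell.
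- Its other nodes are *fine*. They are derivative nodes, with scales $b_1\le\dots\le b_m$.

Put $k=q+m$.

A polynomial $\omega Q$ has *weight at most $w$* if $cQ$ has finite coefficients whenever $v(c)=w$. We use (5) in the following form.

$(**)$ Suppose $G$ has weight at most $w$ and is annihilated by all evaluations that precede the first node of scale at least $r$. Then $r\le w+v(G(\alpha))$.

A *frame* with parameters $(a,S,u,\sigma)$, where $\sigma<a$ and $u\le S$, is a family of polynomials

$$g_j=(x-\alpha)^j\Big(1+\sum_{l\ge1}\gamma_{jl}(x-\alpha)^l\Big),\qquad v(\gamma_{jl})\ge-l\sigma,$$

together with one further polynomial $\tilde g$ of the same form as $g_1$. All of them are annihilated by the evaluations of scale less than $a$. Their weights are at most $a+u$ for $g_0$, at most $S$ for $g_j$ with $j\ge1$, and at most $u$ for $\tilde g$. Only boundedly many indices $j$ are needed.

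At $a=1$ there is a frame with $S=u=2n$. To obtain it, normalize $\omega(x)(x-\alpha)^j\prod(x-y)^2$, where $y$ runs over the nodes of scale less than $1$.

Assume for now that the shell has a single function node $z$. Put

$$s=\frac{x-\alpha}{z-\alpha},\qquad P=S+(q+1)a.$$

Then $e_j=g_j/(z-\alpha)^j=s^j+O(h^{a-\sigma})$. For $j\ge1$, each of $e_0,\ldots,e_j$ has weight at most $S+ja$.

Let $\pi$ and $\pi_f$ be the monic polynomials in $s$ of the shell derivative nodes and of the fine nodes. For $J\ge m$ there is a unique combination $E_J$ of $e_0,\ldots,e_{q+J+1}$, with last coefficient $1/(q+J+1)$, such that

$$E_J(1)=0,\qquad E_J'=\pi\,\pi_f\,s^{J-m}\big(1+O(h^{a-\sigma})\big).$$

Indeed, the conditions are vanishing at $1$ and divisibility of the derivative by a monic polynomial. For $e_j=s^j$ this linear system has an inverse with finite entries.

The weight of $E_J$ is at most $P+Ja$. Put $I_J=E_J(0)$, and call $J$ *exceptional* if $v(I_J)>0$. Since $I_J$ is infinitely close to $-\int_0^1\pi s^Jds$, Lemma 1 shows that at most $q$ indices are exceptional.

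The construction also applies with fewer fine nodes, which defines the exceptional indices below $m$. Omitting fine nodes changes $I_J$ only by $O(h^{b_1-a})$.

Define

$$t=a'-P-ma,\qquad \varrho=\min\{r\in\mathbb Z_{\ge0}:t\le ra\},\qquad \ell=q-\varrho,\qquad M=m+\ell.$$

By $(**)$,

$$v(I_J)\ge t-(J-m)a. \tag{6}$$

Thus $m,\ldots,m+\varrho-1$ are exceptional, $\ell\ge0$, and

$$a'\le A=S+(2k+1-M)a.$$

Likewise, $b_i\le P+Ja+v(I_J)$ for $J\ge i-1$, where only the fine nodes of smaller scale are used. If $q=0$, a combination of $g_0$ and $\tilde g$ shows that the first scale above $a$ is at most $a+u$.

*The next frame.* For the new $g_0$, normalize $E_J$, where $J\ge m$ is the first index that is not exceptional. For the new $g_j$, put $J=m+j-1$ and normalize $E_J-(I_J/I_i)E_i$ for some $i>J$. Since $v(\pi_f(0))=\sum(b_r-a)$, its weight is at most

$$P+\sum b_r+\max\{-a,\ (i-J-1)a+v(I_i)-v(I_J)\}. \tag{7}$$

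If $v(I_i)\le v(I_J)$, it has the required form with $\sigma'=\max\{a,b_1,\ldots,b_m\}$. The choice $i=J+1$ with $v(I_J)=0$ is also allowed, provided we take $\sigma'\ge a+v(I_i)$.

Call the maximum in (7) the *surcharge*. By default, $i$ is the first index above $J$ that is not exceptional, and $u'=S'$.

Let $\ell_1$ be the number of exceptional indices below $m$. Let $r$ be the length of the run of exceptional indices starting at $m$. If $J$ lies in this run, then (6) bounds the surcharge by

$$\max\{-a,\ (r-1)a-\max\{t,0\}\}. \tag{8}$$

Otherwise the surcharge is at most $(q-r-\ell_1)a$. In both cases it is at most $(\ell-\ell_1)a$.

Next, $b_i\le P+(i-1)a$ unless $i-1$ is exceptional. The $l$-th largest exceptional index below $m$ raises this bound by at most $(\varrho+l)a$. Indeed, either its run ends before $m$, or we can use $b_i<a'\le A$. Summing gives

$$S'\le(m+1)P+\Big[\tbinom m2+\ell_*\varrho+\tbinom{\ell_*+1}2+\ell-\ell_*\Big]a,\qquad \ell_*=\min\{\ell,m\}. \tag{9}$$

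When $A\ge3a$, the right side is at most

$$\tfrac{M+1}2A+a+\tfrac12\big((m-\ell)_++1\big)(S-a). \tag{10}$$

For $\ell\le m$ the two expressions are equal. For $\ell>m$ their difference is $(\ell-m)(A-3a)/2$.

The new $g_0$ has weight at most $P+(m+r)a$. This is at most $a'+u'$ for every choice of $u'$ made below. If $\varrho\ge1$, then $a'>P+ma$ and $u'\ge qa$. If $\varrho=0$, then $a'>a$ and $u'\ge P+(m+r-1)a$.

### 4.3. The limit on placing Gauss nodes

Exceptional moments can be very small only if the nodes are accurately placed relative to the unknown zero. We now quantify this restriction.

Call a layer *clear* if no node has scale in $(a,a+u]$. Call an exceptional index *weak* if $v(I_J)\le u$. In a clear layer, weakness does not depend on which fine nodes are included.

**Lemma 3.** *Suppose the $g_j$ were obtained by the default choices from a previous layer, whose own frame had last parameter $\sigma_-$. Suppose also that:*

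- *all nodes of that layer precede the first node of scale at least $a$;*
- *$u+\sigma_-<a$ and $2\sigma\le a$.*

*For a suitable choice of the sets $\mathcal P_t$, the following holds. If the present layer is clear and has $q\ge1$ exceptional indices, then one of them is weak.*

**Proof.** Let $x'$ and $x''$ be the first two nodes of scale at least $a$. By (5) applied to $g_0$, the node $x'$ has scale at most $a+u$, so it lies in the shell.

Some combination of $g_0$ and $\tilde g$ is annihilated by the evaluation at $x'$, equals $1$ at $\alpha$, and has weight at most $a+u$. Hence $x''$ also lies in the shell. Moreover, $v(y-\alpha)\le a+u$ for every $y$ in the set $\mathcal P_t$ attached to $x''$.

Repeat the construction of the previous layer with exact monomials in place of its $e_j$, and with $x'$ in place of $\alpha$. The resulting coefficients $\gamma^0_{jl}$ depend only on nodes that precede $x''$ and on finitely many discrete choices.

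All moments used as denominators have valuation zero. So the first replacement changes $\gamma_{jl}$ by $O(h^{-(l-1)\sigma-\sigma_-})$, and the second changes it by $O(h^{a-(l+1)\sigma})$. Consequently, using $\gamma^0_{jl}$ changes the present $e_j$, and hence the $I_J$, by quantities of valuation at least

$$\min\{a-\sigma_-,\ 2(a-\sigma)\}>u.$$

Suppose that no index is weak. Then the $q$ moments computed from the $\gamma^0_{jl}$ have valuation greater than $u$. Fix $x'$ and $x''$, and measure lengths in units of $x''-x'$. Regard these moments as functions of $\alpha$ and the other $q-1$ shell nodes.

For exact monomials, Lemma 1 shows that this system has finitely many solutions, all nondegenerate. The implicit function theorem gives a nearby solution of the perturbed system. Its first component $\alpha^\sharp$ satisfies $v(\alpha^\sharp-\alpha)>a+u$.

Up to finitely many choices, $\alpha^\sharp$ is determined by the nodes through $x''$. Including all these candidates in $\mathcal P_t$ gives a contradiction. □

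### 4.4. Comparison with the moves

Stars will denote the entries of a state. Such a state *dominates* a frame if $\sigma\le\frac23u^*$ and the following conditions hold.

- For a plain state, $a$ and $a+S$ are at most their starred values.
- For a guarded state, $a$, $a+u$, $2a+S$ and $2a+S+u$ are at most their starred values. In addition, $\sigma\le u$, and the hypotheses of Lemma 3 hold.

Consider a form $c_1a+c_2S+c_3u$ with nonnegative coefficients. Under domination it is at most its starred value, provided $c_1\ge c_2+c_3$ and, in the guarded case, $c_1\ge2c_2$. The upper bounds below are of this kind. We pass to starred values before using the inequalities of Definition 3.

The state $(2n,2n)$ dominates the first frame. We show that each layer can be matched by a move with the same $k$.

**Case 1: $k=0$.** Here $a'\le a+u$ and $S'=S+a$. Use $F$.

**Case 2: $k\ge1$ and $M=0$.** Here $m=0$, $t>(q-1)a$ and $S'=P$.

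For a plain state, $t\le qa$, and (8) allows $u'=P+(q-1)a-t$.

For a guarded state, the layer is clear, so Lemma 3 and (6) give $t\le(q-1)a+u$. If $q=1$, take $u'=P-t$. If $q\ge2$, the weak index is positive, because $v(I_0)\ge t>u$. Using it as $i$ in (7) gives a new $\tilde g$ with $u'=P+(q-2)a+u-t$.

These bounds match $G_k$ whenever $u'+\sigma<a'$. That inequality fails only if $q=1$ and $t\le\sigma/2$. In that event use $H$.

**Case 3: a plain state and $M\ge1$, or a guarded state and $M\ge3$.** Formulas (9) and (10) give $R_k$ if $M=1$, and $L_{k,M}$ otherwise. In the guarded case with $q=0$, use $b_1\le a+u$ in (9) before passing to starred values.

In the remaining cases the state is guarded. We need one observation. Suppose the layer is clear, $\ell=1$, $m\le1$, and none of $m,\ldots,m+\varrho-1$ is weak. A further exceptional index $J^*$, if there is one, must then be weak. It adds at most $u$ to $S'$:

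- If $J^*<m$, then $b_1\le P+u$.
- If $J^*=m+\varrho$, use $i=J^*$ in (7) for all $J<J^*$.
- If $J^*>m+\varrho$, use $i=J^*$ for $J=J^*-1$, with $\sigma'\ge a+u$.

Thus, under these assumptions,

$$S'\le(m+1)P+u. \tag{11}$$

**Case 4: $k=M=1$.** We have $a'\le S+2a$. If $m=1$, then $S'\le S+2a+u$. If $m=0$ and the layer is clear, (11) gives the same bound. Otherwise $a'\le a+u$ and $S'\le S+3a$. In each case use $R_1$.

**Case 5: $m=0$, $\ell=1$ and $q\ge2$.** Here $S'\le P+a$. If $t\le(q-2)a+u$, use $R_k$.

Otherwise none of $0,\ldots,q-2$ is weak, and there are two possibilities.

- If $r=q-1$, formula (8) allows $u'=P+(q-2)a-t$.
- If $r=q$, the index $q-1$ is weak. It allows $u'=P+(q-2)a+u-t$, and (8) gives $S'\le P+(q-1)a-t$.

In both cases $a'-u'>t>u\ge\sigma$. Since $a'\le S+2ka$ and $a^*\le2u^*$, the move $G_k$ dominates.

**Case 6: $m=1$, $\ell=0$ and $q\ge1$.** Here $S'=P+b_1\le2P$. If $t\le(q-1)a+u$, use $R_k$.

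Otherwise Lemma 3 shows that the layer is not clear, so $b_1\le a+u$. By (8) we may take

$$u'=P+b_1+(q-1)a-t<P+a.$$

Then $u'+\sigma<a'$. We also have

$$a'\le S+2ka,\qquad S'\le S+(k+1)a+u,\qquad a'+u'\le2S+3ka+u,$$

so $G_k$ dominates.

**Case 7: $M=2$.** Here $a'\le S+(2k-1)a$, so $R_k$ dominates whenever $S'\le2S+2ka+u$ in starred values. This holds if $m=0$, where $S'\le P+2a$. It also holds if $b_1\le a+u$, and whenever (11) applies.

In every other case one of $m,\ldots,m+\varrho-1$ is weak. Then $k\ge3$ and $a'\le S+(2k-2)a+u$. We have $S'\le3P+a$ for $m=2$, and $S'\le P+\max\{a',P+a\}$ for $m=1$. Use $U_k$.

*Side conditions.* Whenever $G_k$ was used, all nodes of the layer precede the first node of scale at least $a'$. If one did not, we could omit it in $(**)$ and obtain:

- $a'\le P+(m+q-2)a$ for a shell derivative node;
- $a'\le P+(m+q-1)a$ for a fine node;
- $a'\le S+ka$ for the function node, by correcting $e_0$ with $e_1,\ldots,e_k$.

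Each applicable bound contradicts the lower bound on $t$ in Cases 2, 5 and 6. In those cases $\sigma'$ is $a$, or is $b_1\le a+u$. Hence $\sigma'\le u'$ and $2\sigma'\le a'$.

The condition $\sigma\le\frac23u^*$ is also preserved. This follows from Table 1 and these bounds:

- $\sigma'=a$ for $F$ and $H$, and for $G_k$ with $m=0$;
- $\sigma'\le a+u$ for $R_1$, and for $G_k$ with $m=1$;
- $\sigma'\le S+ka$ for $R_k$ from a plain state;
- $\sigma'\le S+ka+u$ for $R_k$, $k\ge2$, from a guarded state;
- $\sigma'<a'$ for $U_k$ and $L_{k,M}$.

*Several function nodes in a shell.* Suppose there are $q_f\ge2$ of them. Let $\Omega$ be the monic polynomial in $s$ that vanishes simply at these nodes and doubly at the $q$ derivative nodes.

For the new $g_j$ with $j\ge1$, impose $\Omega\mid G$, $G(0)=0$ and $\pi_fs^{j-1}\mid G'$. For the new $g_0$, impose $\Omega\mid G$, $G(0)=1$ and $\pi_f\mid G'$. In the limit these are Hermite problems, so they are solvable as before.

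The resulting bounds are those of a layer with $q=0$ in which $S$ and $u$ are replaced by $S+(q_f-1+2q)a$. This enlarged frame is dominated by the result of $R_q$ followed by $q_f-2$ moves $F$, where $R_0$ means $F$. Case 1 or Case 3 then finishes the layer.

By induction, every function node of scale at least $1$ has its scale bounded by the first entry of a state reached in this way. This includes the output. The moves are homogeneous, so Theorem 2 follows. □

## 5. The Optimal Efficiency Index

Fix $d\ge0$, and put

$$\mu=\Lambda_{d+1}/\Lambda_d,\qquad \beta(y)=\Lambda_d^{1/2}\mu^{(y-d-1)/2},\qquad B_k=\beta(2k+1)=B_0\mu^k.$$

**Lemma 4.** *Every sequence of moves starting at $(1,1)$ ends in a state with $a\le C\prod B_k$. The product runs over the moves, and $C$ depends only on $d$.*

### 5.1. Proof for $d\le3$

For $d=1,2,3$ we give a function $\Phi\ge0.78a$ that each move multiplies by at most $B_k$. On plain states, $\Phi=a\,\phi(D/a)$, where $\phi$ is continuous, convex and piecewise linear.

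For $d=1$, let $\tau=\lambda-3$. Take $\phi(s)=1+\tau s$ on $[0,\frac13]$, with slope $\frac12$ afterwards. On guarded states take $\Phi=(2a+S+\tau u)/\lambda$.

For $d=2,3$, let $\tau=(\sqrt{89}-8)/5$, so that $(1,\tau)$ is the leading eigenvector of $C_4$. On guarded states put

$$\psi_0=\frac{(3+\tau)a+(1+\tau)S+(1-\tau)u}{B_2},\qquad \psi_{i+1}=\frac{\psi_i\circ G_1}{\lambda}.$$

For $d=2$, take $\phi(s)=1+\tau s$ on $[0,\frac13]$, with slope $0.45$ afterwards. On guarded states take $\Phi=\max\{\psi_0,\psi_1,\psi_2\}$.

For $d=3$, take $\phi(s)=1+\tau s$ on $[\frac14,\frac25]$. Let $\phi$ be proportional to $1+(\sqrt5-2)s$ on $[0,\frac14]$, and give it slope $0.39$ on $[\frac25,2]$ and slope $0.43$ afterwards. On guarded states take

$$\Phi=\max\{\Phi\circ R_2/B_2,\ \chi\},\qquad \chi=0.67a+0.19S+0.135u.$$

These functions are monotone, so we may replace the minimum in $H$ by $u/3$. All moves are then linear.

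By convexity, it suffices to test plain states on the rays $(1,1)$ and $(0,1)$ and at the break points of $\phi$. Guarded states need only be tested on the rays $(2,1,1)$, $(2,2,1)$ and $(1,1,1)$, against a linear minorant of $\Phi$. As minorant we use $\Phi$ for $d=1$ and $\psi_0$ for $d=2$. For $d=3$ we use $\psi_0$ when $k\le1$ and $\chi$ when $k\ge2$.

The cases in which equality can occur are handled exactly.

- **$d=1$.** The identity $\lambda^2=2\lambda+5$ gives equality for $G_1$ and $R_1$, both on guarded states and at $(1,1)$. Equality also holds for $F$ at $(3,4)$.
- **$d=2$.** On guarded states, $\Phi\circ R_2=B_2\psi_0$. The identity $\lambda^2\psi_3=2\lambda\psi_2+5\psi_1$ gives $\Phi\circ G_1\le\lambda\Phi$ there. On plain states, $\psi_0\circ G_1=\lambda(a+\tau D)$ and $\psi_1\circ G_1\le\lambda(0.996a+0.290D)$. Both are at most $\lambda\Phi$, and $\psi_2\circ G_1$ is a convex combination of them.
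- **$d=3$.** The move $R_2$ from guarded states is covered by the definition of $\Phi$. The eigenvector of $C_4$ gives equality for $G_1$ at $(4,5)$ and $(5,7)$. That of $A_5$ gives equality for $R_2$ at $(1,1)$ and $(4,5)$.

For all other tests with $k\le5$, substitution in Table 1 gives the bounds in Table 2.

**Table 2.** Upper bounds for the remaining ratios. A lower bound for $B_k$ is in parentheses.

| $k$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| 0 | 2 (2.029) | 2.223 (2.226) | 2.354 (2.367) |
| 1 | 3.44 (3.449) | 3.4482 (3.4494) | 3.511 (3.520) |
| 2 | 5.64 (5.86) | 5.31 (5.34) | 5.230 (5.236) |
| 3 | 8.93 (9.96) | 8.26 (8.27) | 7.70 (7.78) |
| 4 | 13.9 (16.9) | 12.75 (12.82) | 10.9 (11.5) |
| 5 | 18.3 (28.7) | 16.8 (19.8) | 15.4 (17.2) |

For $k\ge6$ put $Q_k=(2k+5)^2/8+1$. From a plain state, every move gives

$$\Phi'\le0.51\big(Q_ka+(k+2)D\big)\le0.51\,Q_k\Phi.$$

From a guarded state, every move gives $\Phi'\le0.51Q_ka\le0.66Q_k\Phi$. These bounds suffice, because $0.66Q_6<25<B_6$ and $Q_{k+1}/Q_k<1.25<\mu$.

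For $d=0$, use the function $\Phi$ constructed for $d=1$. A move $F$ multiplies it by more than $2$ only from a plain state with $S>a$. The factor is then at most $7/\lambda$, and the result has $S=a$. So each excess factor $7/(2\lambda)$ can be charged to a different earlier move with $k\ge1$. The charged factor of that move is at most $\frac72(\lambda^2/7)^{k-1}\le2(7/4)^k$, as required.

### 5.2. Proof for $d\ge4$

Let $N_e$ and $N_o$ be the even and the odd member of $\{d+1,d+2\}$. Then $\beta(N_o)=\nu_{N_o}$ and $\beta(N_e)^2=\|C_{N_e}\|$. Define $\varepsilon$ and $\hat\beta$ by

$$\nu_{N_e}^2=(1+\varepsilon)\|C_{N_e}\|,\qquad \hat\beta=\beta/(1+\varepsilon).$$

The leading eigenvector of $A_N$ is $(1,t_N)$, where $t_N=1/(\nu_N-1)$. The Rayleigh quotient gives $\|C_N\|\ge\nu_N^2-t_N^2$. Hence $0\le\varepsilon\le N_e^{-2}(N_e-1)^{-2}$.

*Bounds for $\hat\beta$.* We claim that

$$\hat\beta(N)\ge\nu_N\quad\text{for integers }N\ge3,\ N\notin\{N_e,N_o\}, \tag{12}$$

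$$\hat\beta(y)\ge\max\Big\{\sqrt{y^2+7/4},\ 1.7+\tfrac23y\Big\}\quad\text{for }y\ge0. \tag{13}$$

First, $\nu_N^2-\nu_{N-1}\nu_{N+1}>\frac12$ for $N\ge4$. For $N=4$ this is a direct computation. For $N\ge5$ it follows because, on $[N-1,N+1]$, the first derivative of $\nu$ is at least $0.91$ and the second is at most $2((N-2)^2+4)^{-3/2}$.

So $\log\nu_N$ is concave, and its second differences at $N_e$ and $N_o$ are below $-2\varepsilon$. The affine function $\log\beta$ agrees with $\log\nu$ at $N_o$ and is lower by at most $\varepsilon/2$ at $N_e$. Extrapolation gives (12).

For $y\le5$ we have $\hat\beta(y)\ge5.23\cdot1.183^{\,y-5}\ge1.7+\frac23y$. This proves (13) for $y\le4$.

For integers $N\ge4$, we have $\nu_N^2\ge\|C_N\|\ge N^2+2+3/(2N)$. With (12) and the bound on $\varepsilon$, this gives $\hat\beta(N)^2\ge N^2+2+1/(2N)$.

Now let $y=N+\eta$ with $0\le\eta\le1$, and put $g=N^{1-\eta}(N+1)^\eta$. Hölder's inequality gives $\hat\beta(y)^2\ge g^2+2+1/(2N+2)$, while

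$$y^2-g^2\le y^2\eta(1-\eta)/N^2\le\tfrac14+\tfrac1{3N}.$$

So $\hat\beta(y)^2\ge y^2+7/4$. For $y\ge5$ this implies the linear bound as well, and (13) follows.

*Three classes of states.* Call the results of $U_k$ and $L_{k,M}$ *heavy*. Call all other plain states *ordinary*. Heavy states have $s=D/a\ge\frac12$. For a guarded state put $D=S+u-a$ and $e=S-u$, so that $0\le e\le D\le a$. For an ordinary state put $e=D$. The formulas below show that $D\le a$ there too.

Give each state a size and a credit:

| State | Size | Credit $c$ |
|---|---|---|
| ordinary | $\sqrt{a^2+D^2}$ | $0$ |
| guarded | $\sqrt{a^2+D^2}$ | $-1$ |
| heavy | $a$ | $(10s-1)/7$ |

Assign to each move the number $y=2k+1+c-c'$. Between two ordinary states the credits telescope, so $\prod\beta(y)=\prod B_k$.

Call $R_k$ and $G_k$ *regular* when they are applied to an ordinary state, or to a guarded state with $k\ge2$. For a regular move, $y=N$ is an integer with $N\ge3$, and

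$$(a',D')=(Na+D,\ a+e). \tag{14}$$

Its size factor is therefore at most $\nu_N$. After a regular $G_k$ we also have $e'=a$.

We next use (13) to show that every other move has size factor at most $\hat\beta(y)$.

*Moves with $k\le1$ from ordinary or guarded states.* From ordinary states, $F$ and $H$ have factors at most $2.24$ and $3.65$, with $y=1$ and $3$. From guarded states, $F$, $R_1$, $H$ and $G_1$ have factors at most $1.59$, $2.74$, $2.85$ and $3.65$, with $y=0,2,2$ and $3$. All these are below $1.7+\frac23y$.

*Entering a heavy state.* For $L_{k,M}$ from a plain state, put $j=M-1$ and $N=2k+2-M\ge j+3$. Then

$$a'=(N+s)a,\qquad s'=\frac j2+\frac{1+s+js/2}{N+s}. \tag{15}$$

From an ordinary state, $y$ is smallest at $j=1$. Thus

$$y\ge N+\frac37-\frac{10+15s}{7(N+s)},$$

and the squared size factor is $N^2+1-(Ns-1)^2/(1+s^2)$.

For $N=4$ we have $y\ge26/7$, and the linear bound in (13) suffices. For $N\ge5$ the quadratic bound suffices, because

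$$\frac{6N}7+\frac34-\frac{20+30s}7+\frac{(Ns-1)^2}{1+s^2}\ge0\qquad(0\le s\le1).$$

The same estimate covers $U_k$, with $N=2k-1$, $j=1$ and $s=D/a$.

For $L_{k,M}$ from a guarded state, put $\hat N=2k+\frac32-M\ge\frac92$. The factor is at most $\sqrt{\hat N^2+1}$, and $s'\le(M-1)/2+1/\hat N$. Since $M\ge3$,

$$y\ge\hat N+\frac3{14}-\frac{10}{7\hat N}.$$

Use the linear bound for $\hat N=\frac92$, and the quadratic bound for $\hat N\ge\frac{11}2$.

*Moves from a heavy state.* For $L_{k,M}$, formula (15) and $N\ge j+3$ give

$$\tfrac72\Big(y^2+\tfrac74-(N+s)^2\Big)\ge2j^2+6j+3s^2-s-\tfrac{31}8>0.$$

For $R_k$ and $G_k$ we have $(a',D')=a(N+s,1+s)$, with $N\ge3$ and $y=N+(10s-1)/7$. Since $s\ge\frac12$,

$$y^2+\tfrac74-(N+s)^2-(1+s)^2\ge\tfrac1{49}\big(2s^2+8s-\tfrac{17}4\big)>0.$$

For $F$ and $H$ the factors are at most $2+s$ and $\frac72+s$. The linear bound covers $s\le5$ and $s\le2$, respectively. The bound $\hat\beta(y)\ge y$ covers the rest.

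*Combining the moves.* Cut the sequence at its ordinary states. The only moves whose factor may exceed $\beta(y)$ are the regular moves with $N=N_e$. They occur only at the two ends of a piece, so their total excess is at most $1+\varepsilon$.

This excess is absorbed if the piece contains any move with factor at most $\hat\beta(y)$. By (12), it remains only to consider pieces $G\cdots GR$ of regular moves with numbers $N_e,N_o,\ldots,N_o,N_e$.

If $N_o$ does not occur, the piece acts by $C_{N_e}$, whose norm is $\beta(N_e)^2$.

Otherwise, by (14), its first two moves act by $X=A_{N_o}A_{N_e}-\operatorname{diag}(0,1)$. It suffices to prove

$$\|X\|_F^2\le\nu_{N_o}^2\|C_{N_e}\|^2/\nu_{N_e}^2, \tag{16}$$

where $\|\cdot\|_F$ is the Frobenius norm.

For $(N_e,N_o)=(6,5),(6,7),(8,7),(8,9)$, the left side equals $1047,\ 1963,\ 3395,\ 5511$. The right side exceeds $1049,\ 1963.6,\ 3397,\ 5511.7$.

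Let $N_e\ge10$. Write $\nu,\nu_-$ and $\nu',\nu_-'$ for the eigenvalues of $A_{N_e}$ and $A_{N_o}$, so that $0<\nu_-,\nu_-'<1$. Let $\delta$ be the angle between their leading eigenvectors. Their commutator has off-diagonal entries $\pm1$, which gives $(\nu-\nu_-)(\nu'-\nu'_-)|\sin\delta|\ge1$. Hence

$$\|X\|_F^2=\nu^2\nu'^2+\nu_-^2\nu_-'^2-(\nu^2-\nu_-^2)(\nu'^2-\nu_-'^2)\sin^2\delta-3\le\nu^2\nu'^2-3.$$

The right side of (16) is at least $\nu^2\nu'^2-2t_{N_e}^2\nu'^2$. Since $t_{N_e}\nu'\le1+2t_{N_e}\le11/9$, inequality (16) follows.

A final incomplete piece contributes only a constant factor, because credits are at least $-1$. This proves Lemma 4. □

### 5.3. The main theorem

Extend $\Lambda_d$ to a function $\Lambda(y)$ on $[0,\infty)$ by interpolating $\log\Lambda_d$ linearly.

**Theorem 3.** *If a method of type $(n_0,n_1)$ has order at least $p$, then*

$$p\le\Lambda(2n_1/n_0)^{n_0/2}. \tag{17}$$

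*Consequently, for every $\theta>0$,*

$$E(\theta)=\max_{d=0,1,2,\ldots}\Lambda_d^{1/(2+d\theta)}. \tag{18}$$

**Proof.** We may assume $p>1$. The $r$-fold composition of the method has type $(rn_0,rn_1)$ and order at least $p^r$. Since $B_0>1$ and $\mu>1$, Theorem 2 and Lemma 4 give, for each $d$,

$$p^r\le2C(rn_0+rn_1+2)\,B_0^{rn_0+1}\mu^{rn_1}.$$

Letting $r\to\infty$ yields $p\le B_0^{n_0}\mu^{n_1}$. If $d\le2n_1/n_0\le d+1$, this is (17).

So the index is at most $\Lambda(y)^{1/(2+y\theta)}$, where $y=2n_1/n_0$. Between consecutive integers the logarithm of this expression is a ratio of affine functions, and hence monotone. Its maximum is therefore taken at an integer. The maximum exists because the expression tends to $1$ as $y\to\infty$.

Theorem 1, with $n\to\infty$, gives the reverse inequality. □

The bound $p\le B_0^{n_0}\mu^{n_1}$ holds for every $d$. Together with Theorem 1, it shows that $\log\Lambda_d$ is concave. The maximizing index in (18) therefore passes from $d$ to $d+1$ as $\theta$ decreases through $\log\mu/\log B_0$. The case $d=0$ gives the following.

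**Corollary 1.** *$E(\theta)=2$ if $\theta\ge\log_2(7/4)$, and $E(\theta)>2$ otherwise.*

## 6. Numerical Values

Table 3 lists the first optimal cycles. Its entries are computed from (3) and (18), and are not experimental measurements.

**Table 3.** Optimal cycles.

| $d$ | Cycle | $\Lambda_d$ | Range of $\theta$ |
|---|---|---|---|
| 0 | $FF$ | $4$ | at least $0.8074$ |
| 1 | $R_1F$ | $7$ | $0.7497$ to $0.8074$ |
| 2 | $G_1G_1$ | $7+2\sqrt6\approx11.899$ | $0.5468$ to $0.7497$ |
| 3 | $G_1R_2$ | $9+\sqrt{89}\approx18.434$ | $0.4607$ to $0.5468$ |
| 4 | $R_2R_2$ | $14+6\sqrt5\approx27.416$ | $0.3393$ to $0.4607$ |
| 5 | $G_2R_3$ | $19+\sqrt{373}\approx38.313$ | $0.2670$ to $0.3393$ |

For $\theta=1$, $\frac34$ and $\frac12$, a sixth-order method with the data (2) has index about $1.565$, $1.669$ and $1.817$. The corresponding values of $E(\theta)$ are $2$, $2.029$ and $2.299$.

The cycle $R_1F$ uses its derivative in the manner of (2). The derivative is taken alone, near the current approximation, and is used again after the next function value.

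## 7. Conclusions

The optimal efficiency index of deterministic scalar methods that use $f$ and $f'$ has been determined for every cost ratio. In the long run, a derivative value is worth at most $\log_2(7/4)$ function values. As derivatives become cheaper, the optimal composition passes through infinitely many regimes. For odd $d\ge3$ it alternates Gauss and Radau stages.

The result concerns local order and the cost of evaluations. The supremum is approached by long compositions, and their arithmetic cost and behavior in finite precision have not been studied here. The exact maximal order for each fixed type $(n_0,n_1)$, and the corresponding problem with higher derivatives, are left open.
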